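# Spectral analysis of GB-spline collocation matrices with unbounded coefficients and singular geometry maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that isogeometric collocation matrices based on polynomial, hyperbolic or trigonometric B-splines keep their eigenvalue distribution for unbounded coefficients, in any dimension and for any fixed degrees. The sampled coefficients must converge in measure, with negligible lower order terms, and have uniformly integrable logarithms. The diffusion matrix on the parametric domain need only lie in $L^{1/2}$ if the symbol is non-negative, and in $L^1$ otherwise. The exponent $1/2$ cannot be lowered, already for univariate quadratic splines. We also study the sign of the multivariate symbol.

## 1 Introduction

Isogeometric collocation produces non-symmetric matrices, whose eigenvalues nevertheless have an asymptotic distribution described by a symbol. This was proved for polynomial B-splines by Donatelli, Garoni, Manni, Serra-Capizzano and Speleers [5]. Roman [10, Theorems 6.2, 6.9, 6.13, 6.16] proved it for hyperbolic and trigonometric generalized B-splines (GB-splines), and stated the multivariate versions [10, Theorems 7.1, 7.2]. For later work on GB-spline symbols, see [4].

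The theorems of [5, 10] concern continuous coefficients on a closed domain, and a geometry map whose Jacobian is invertible up to the boundary. This excludes even the disk: a $C^1$ parametrization by a square is singular at the corners, and the transformed coefficients are then unbounded.

In this paper we determine how large the coefficients may be. Let $\hat K$ be the diffusion matrix on the parametric domain. We assume that the sampled coefficients converge in measure, that the scaled lower order terms tend to zero in measure, and that their logarithms are uniformly integrable. We prove the following.

- The distribution theorem holds if the symbol is non-negative and $|\{\|\hat K\|>t\}|=o(t^{-1/2})$, in particular if $\|\hat K\|^{1/2}\in L^1$. For a symbol of either sign, $o(t^{-1})$ suffices (Theorems 5.1 and 6.1).
- The condition $o(t^{-1/2})$ cannot be replaced by $O(t^{-1/2})$. For univariate quadratic splines the conclusion fails for a fixed operator whose coefficients are continuous away from one point $x^*$, with diffusion comparable to $|x-x^*|^{-2}$ (Theorem 5.3).
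- For positive semidefinite $\hat K$ the symbol is non-negative in the polynomial, nested and hyperbolic cases. With two non-nested trigonometric directions it can be negative (Theorem 6.2). This answers the question in [10, Section 8]. Along the way we prove [10, Conjecture 5.4].

The proofs in [5, 10] view the matrix, of order $N$, as a small perturbation of a Hermitian one and apply a theorem of Golinskii and Serra-Capizzano [7]. Barbarino and Serra-Capizzano [3] allow any perturbation of Frobenius norm $o(\sqrt N)$, and trace norm $o(N)$ is conjectured to suffice in [2]. For Galerkin matrices, whose principal part is symmetric, Garoni [6] treats $L^1$ coefficients and non-regular geometries. Here no norm of the non-Hermitian part has to be small. For example, we cover $-u''+x^{-m}u'$ for every $m$, although for quadratic splines the skew-symmetric part has entries of order $N^{m-1}$.

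We use logarithmic potentials, a classical tool for Toeplitz matrices. The closest results of this kind known to us are those of Tilli [12] for bounded Toeplitz symbols and of Shapiro [11, Theorem 1.3] for band matrices with continuous, piecewise analytic diagonals. Shapiro also compares each limit measure with the expected one through an upper bound on determinants. For unbounded symbols there is no exterior region where the two potentials must agree, and this is the source of the threshold. The counterexample is related in spirit to the Volterra rank one perturbations of Baranov and Yakubovich [1].

Section 2 proves a criterion for band matrices. Section 3 recalls the facts on GB-splines that we need, and Section 4 studies their symbols. Sections 5 and 6 treat the univariate and multivariate problems, and Section 7 lists what remains open.

## 2 Preliminaries on spectral analysis

The parameter $n$ runs through any infinite set of positive integers, and $|E|$ is the Lebesgue measure of $E$. We consider matrices $B_n$ indexed by $\prod_{k=1}^d\{1,\dots,N_k\}$, where each $N_k\to\infty$, and we put $N=N_1\cdots N_d$.

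**Definition 2.1.** Let $\mu_n=N^{-1}\sum_j\delta_{\lambda_j(B_n)}$, and let $\mu$ be the image of normalized Lebesgue measure under a measurable function $\mathfrak f$ on $(0,1)^d\times[-\pi,\pi]^d$. We write $\{B_n\}\sim_\lambda\mathfrak f$ if $\int F\,d\mu_n\to\int F\,d\mu$ for all $F\in C_c(\mathbb C)$.

For $x\in(0,1)^d$ let $i_n(x)=(\lceil N_kx_k\rceil)_{k=1}^d$. The diagonals of $B_n$ define the step functions
$$b_{n,r}(x)=(B_n)_{i_n(x),\,i_n(x)+r}\quad(r\in\mathbb Z^d),\qquad \rho_n=\sum_r|b_{n,r}|,$$
where entries outside the matrix are zero.

**Definition 2.2.** The sequence $\{B_n\}$ is *admissible with symbol* $\mathfrak f$ if:

- $b_{n,r}=0$ for $r$ outside a fixed finite set;
- $b_{n,r}\to b_r$ in measure, and $\mathfrak f(x,\theta)=\sum_rb_r(x)e^{\mathrm ir\cdot\theta}$ is real;
- the functions $\log(1+\rho_n)$ are uniformly integrable.

By Fatou's lemma, $\log(1+\sum_r|b_r|)$ is then integrable.

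We use three standard results.

- *The Hadamard–Fischer inequality.* The determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks.
- *The multilevel Szegő theorem* [13]. For a real trigonometric polynomial $a$, the eigenvalues of the $d$-level Toeplitz matrix $T_m(a)$ of order $m^d$ lie in $[\min a,\max a]$, and they are distributed like $a$ as $m\to\infty$.
- *Potentials* [9]. For a probability measure $\sigma$ with $\int\log^+|\lambda|\,d\sigma<\infty$, the function $U^\sigma(z)=\int\log|z-\lambda|\,d\sigma(\lambda)$ is subharmonic and $\Delta U^\sigma=2\pi\sigma$. Its mean over $|z-z_0|=R$ is $\int\log\max(R,|\lambda-z_0|)\,d\sigma$.

**Lemma 2.3.** *Let $\{B_n\}$ be admissible, and let $S$ be $\mathbb R$ or $[0,\infty)$, with $\mathfrak f\in S$ a.e.*

*(i) We have $\sup_n\int\log^+(|\lambda|/R)\,d\mu_n\to0$ as $R\to\infty$. Hence $\{\mu_n\}$ is tight, and along a weakly convergent subsequence the integrals of continuous functions of logarithmic growth converge.*

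*(ii) If the disk $|z-z_0|\le R$ does not meet $S$, then*
$$\limsup_n\int\log\max(R,|\lambda-z_0|)\,d\mu_n\le U^\mu(z_0).$$

*Proof.* Hadamard's inequality gives
$$U^{\mu_n}(z)=\frac1N\log|\det(B_n-z)|\le\int\log(|z|+\rho_n)\,dx.\tag{2.1}$$
Averaging over $|z|=R\ge1$, we obtain for every $T>0$
$$\int\log^+\frac{|\lambda|}R\,d\mu_n\le\int\log\Big(1+\frac{\rho_n}R\Big)dx\le\frac TR+\int_{\{\rho_n>T\}}\log(1+\rho_n)\,dx.$$
Since $\log|\lambda|\le2\log(|\lambda|/R)$ for $|\lambda|\ge R^2$, this proves (i).

For (ii), fix $z$ with $\delta=\operatorname{dist}(z,S)>0$ and an integer $m$. Partition the index set into cubes of side $m$, which stay farther than the bandwidth from its boundary, and $o(N)$ singletons. For a part $Q$, let $Z_Q$ consist of the rows of $B_n-z$ indexed by $Q$. Put
$$\psi_n(x)=\frac1{2\,\#Q}\log\det(Z_QZ_Q^*)\qquad\text{if }i_n(x)\in Q.$$
By the Hadamard–Fischer inequality, $U^{\mu_n}(z)\le\int\psi_n$. By the same inequality, $\psi_n$ is at most the average of $\log(|z|+\rho_n)$ over the corresponding part. Averaging over a partition preserves uniform integrability, so the functions $\max(\psi_n,\log\delta)$ are uniformly integrable.

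Translation is continuous for convergence in measure. Therefore the shift of $b_{n,r}$ by any fixed number of cells still tends to $b_r$ in measure. It follows that $\psi_n$ tends in measure to
$$\psi^{(m)}(x)=\frac1{2m^d}\log\det T_m\big(|\mathfrak f(x,\cdot)-z|^2\big),\qquad \log\delta\le\psi^{(m)}\le\log\Big(|z|+\sum_r|b_r|\Big).$$
Vitali's theorem gives $\limsup_nU^{\mu_n}(z)\le\int\psi^{(m)}$. As $m\to\infty$, the right side tends to $U^\mu(z)$, by Szegő's theorem and dominated convergence.

Finally, average over $|z-z_0|=R$. Fatou's lemma applies because of (2.1), and $U^\mu$ is harmonic near the disk. ∎

**Theorem 2.4.** *Let $\{B_n\}$ be admissible with symbol $\mathfrak f$. Put $s=1/2$ if $\mathfrak f\ge0$ a.e., and $s=1$ otherwise. If $\mu\{|\lambda|>t\}=o(t^{-s})$ as $t\to\infty$, then $\{B_n\}\sim_\lambda\mathfrak f$.*

*Proof.* Take $S=[0,\infty)$ if $s=1/2$, and $S=\mathbb R$ if $s=1$. Let $\mu_*$ be a weak limit point of $\{\mu_n\}$. By Lemma 2.3, $\mu_*$ is a probability measure with finite logarithmic moment, and $w=U^\mu-U^{\mu_*}$ is non-negative and superharmonic on $\mathbb C\setminus S$. The mean of $w$ over $|z|=R$ is
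$$\int\log^+\frac{|\lambda|}R\,d\mu-\int\log^+\frac{|\lambda|}R\,d\mu_*\le\int_R^\infty\mu\{|\lambda|>t\}\frac{dt}t=o(R^{-s}).\tag{2.2}$$

Suppose that $w\not\equiv0$ on a component $D$ of $\mathbb C\setminus S$. Then $w>0$ on $D$. Map $D$ onto the upper half-plane by $\zeta=\sqrt z$ if $s=1/2$, and by $\zeta=\pm z$ if $s=1$. Consider the Green function
$$g(z)=\log\Big|\frac{\zeta+\mathrm i}{\zeta-\mathrm i}\Big|=\frac12\log\Big(1+\frac{4\operatorname{Im}\zeta}{|\zeta-\mathrm i|^2}\Big).$$
The set $\{g\ge1\}$ is compact in $D$, so $w\ge c>0$ there. Since $g\to0$ on $\partial D$ and at infinity, the minimum principle gives $w\ge cg$ on the rest of $D$.

For large $R$, we have $g\ge c'R^{-s}$ on the arc of $|z|=R$ where $\pi/4\le\arg\zeta\le3\pi/4$. This arc is at least a quarter of the circle, which contradicts (2.2). Thus $w=0$ a.e., and taking Laplacians gives $\mu_*=\mu$. ∎

## 3 GB-splines

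Fix $p\ge2$. Let $t_1,\dots,t_{n+2p+1}$ be the knots $0,1/n,\dots,1$, where $0$ and $1$ have multiplicity $p+1$. We consider $C^{p-1}$ splines with pieces in
$$\langle1,x,\dots,x^{p-2},\cosh(n\alpha_nx),\sinh(n\alpha_nx)\rangle\quad\text{or}\quad\langle1,x,\dots,x^{p-2},\cos(n\alpha_nx),\sin(n\alpha_nx)\rangle.$$
We assume $\alpha_n\to\alpha$, where $\alpha_n,\alpha\in[0,\infty)$ in the hyperbolic case and $\alpha_n,\alpha\in[0,\pi)$ in the trigonometric case. Phase zero stands for polynomials of degree $p$. The nested case of [10] is $\alpha_n=\mathrm{const}/n$, and the non-nested case is $\alpha_n=\alpha>0$.

Let $\varphi_1,\dots,\varphi_N$, with $N=n+p-2$, be the GB-splines that vanish at $0$ and $1$ [10, Section 3]. The collocation points are the Greville abscissae $\tau_i=(t_{i+2}+\dots+t_{i+p+1})/p$. We put
$$M_n^{(s)}=\big[n^{-s}\varphi_j^{(s)}(\tau_i)\big]_{i,j=1}^N,\qquad s=0,1,2.$$

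Let $\phi_1$ be supported in $[-1,1]$, have integral one, and be proportional there to $\sinh(\alpha(1-|t|))$, $\sin(\alpha(1-|t|))$ or $1-|t|$, according to the case. The centered cardinal GB-spline $\phi_p$ is obtained by convolving $\phi_1$ with $\chi_{[-1/2,1/2]}$ a total of $p-1$ times.

We recall two properties from [10, Section 6].

**(P1)** The matrices $M^{(s)}_n$ have bandwidth and entries bounded independently of $n$.

**(P2)** Apart from $O(1)$ rows at each end, $(M_n^{(s)})_{ij}=\phi_p^{(s)}(i-j)$ with phase $\alpha_n$. These numbers converge to their values at phase $\alpha$.

The bounds and the convergence hold for every sequence $\alpha_n\to\alpha$. Indeed, in the variable $nx$ each $\varphi_j$ is a translate of one of finitely many functions determined by $\alpha_n$. By the defining integral recursion, these functions and their piecewise derivatives depend continuously on the phase, including at zero.

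## 4 Symbols

### 4.1 Definitions and equivalent forms

At phase $\alpha$, the symbols of [10] are the real trigonometric polynomials
$$h_p(\theta)=\sum_k\phi_p(-k)e^{\mathrm ik\theta},\qquad g_p(\theta)=\mathrm i\sum_k\phi_p'(-k)e^{\mathrm ik\theta},\qquad f_p(\theta)=-\sum_k\phi_p''(-k)e^{\mathrm ik\theta}.$$

The Fourier transform of $\phi_1$ is $\hat\phi_1(\eta)=c(\eta)/(\eta^2+\epsilon)$. In the hyperbolic, trigonometric and polynomial cases respectively, $\epsilon=\alpha^2,-\alpha^2,0$ and
$$c(\eta)=\alpha^2\frac{\cosh\alpha-\cos\eta}{\cosh\alpha-1},\qquad \alpha^2\frac{\cos\alpha-\cos\eta}{1-\cos\alpha},\qquad 2-2\cos\eta.$$
For $0<\theta<\pi$, put
$$\eta_k=\theta+2\pi k,\qquad w_k=\hat\phi_1(\eta_k)\Big(\frac{\sin(\eta_k/2)}{\eta_k/2}\Big)^{p-1}.$$
Poisson summation gives
$$h_p=\sum_kw_k\quad(p\ge1),\qquad g_p=-\sum_k\eta_kw_k,\quad f_p=\sum_k\eta_k^2w_k=(2-2\cos\theta)h_{p-2}\quad(p\ge3).$$

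Set $\Gamma=c(\theta)(2\sin(\theta/2))^{p-1}$ and $W(a)=a^{1-p}/(a^2+\epsilon)$. For $k\ge1$,
$$w_{\pm k}=\Gamma\,W(2\pi k\pm\theta)\quad(p\text{ odd}),\qquad w_{\pm k}=\pm(-1)^k\Gamma\,W(2\pi k\pm\theta)\quad(p\text{ even}).$$
We have $\Gamma>0$, except in the trigonometric case with $\theta\le\alpha$. We will also use
$$-W'(a)=\frac{(p-1)a^{-p}}{a^2+\epsilon}+\frac{2a^{2-p}}{(a^2+\epsilon)^2}.\tag{4.1}$$

For $p=2$, the formulas of [10, Section 5.1] read
$$f_2=c_1(2-2\cos\theta),\qquad g_2=-c_2\sin\theta,\qquad h_2=1-\frac{1-\cos\theta}{2(1+c_0)},\qquad c_1=c_0c_2^2.\tag{4.2}$$
Here $c_0=\cosh(\alpha/2)$ and $c_2=(\alpha/2)/\sinh(\alpha/2)$ in the hyperbolic case. In the trigonometric case $\cos$ and $\sin$ are used instead, and $c_0=c_2=1$ for $\alpha=0$.

### 4.2 Bounds

The first lemma is [10, Conjecture 5.4], which was proved there for hyperbolic splines of odd degree.

**Lemma 4.1.** *In all cases, $h_p\ge\hat\phi_1(\pi)(2/\pi)^{p-1}>0$ for $p\ge1$. Consequently, for $p\ge2$, $f_p$ is the product of $2-2\cos\theta$ and a positive function.*

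*Proof.* By evenness and continuity we may assume $0<\theta<\pi$ and $\Gamma\ne0$.

Let $\Gamma>0$. Then $h_p\ge w_0$. This is clear for odd $p$. For even $p$,
$$h_p-w_0=\Gamma\sum_{k\ge1}(-1)^{k+1}\int_{-\theta}^\theta(-W')(2\pi k+t)\,dt\ge0,$$
because (4.1) is positive and decreasing on $(\pi,\infty)$. Moreover, $\hat\phi_1(\theta)=\int_{-1}^1\phi_1(t)\cos(\theta t)\,dt$ decreases on $[0,\pi]$. Hence $w_0\ge\hat\phi_1(\pi)(2/\pi)^{p-1}$.

Let $\Gamma<0$. For $k\neq0$ we then have $\hat\phi_1(\eta_k)<0$ and $|\eta_k|>\theta$. So $w_k\ge\hat\phi_1(\eta_k)\big(\frac{\sin(\theta/2)}{\theta/2}\big)^{p-1}$ for all $k$. The function $h_1$ is constant, and
$$h_1=h_1(\pi)=\sum_k\hat\phi_1(\pi+2\pi k)\ge\hat\phi_1(\pi).$$
Summing the inequalities for $w_k$ gives $h_p\ge(2/\pi)^{p-1}h_1$, as required. ∎

For the polynomial case of the next lemma, see [5].

**Lemma 4.2.** *Let $p\ge2$.*

*(a) In the hyperbolic case, and for $\alpha=0$, we have $g_p^2\le f_ph_p$.*

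*(b) In the trigonometric case with $\alpha>0$, we have $g_p^2>f_ph_p$ for all small $\theta>0$.*

*Proof.* By (4.2),
$$f_2h_2-g_2^2=c_2^2(1-\cos\theta)(2c_0h_2-1-\cos\theta).$$
If $c_0\ge1$, then $2h_2\ge1+\cos\theta$, which gives (a). If $c_0<1$, the last factor is negative near $0$, which gives (b).

Now let $p\ge3$ and $0<\theta<\pi$. We use repeatedly that $k/(2\pi k+t)^2$ is strictly decreasing in $k\ge1$ when $|t|<\pi$.

(a) For odd $p$ all $w_k$ are positive, and the Cauchy–Schwarz inequality applies. For even $p\ge4$, put $V(a)=aW(a)$. The functions
$$a^2W(a)\qquad\text{and}\qquad -a^2V'(a)=a^{3-p}\,\frac{pa^2+(p-2)\alpha^2}{(a^2+\alpha^2)^2}$$
are positive and decreasing on $(0,\infty)$. Hence each of the following alternating series has decreasing terms:
$$-g_p=\Gamma\sum_{k\ge0}(-1)^k\int_\theta^{2\pi-\theta}(-V')(2\pi k+t)\,dt,$$
$$\theta h_p+g_p=2\pi\Gamma\sum_{k\ge1}(-1)^{k+1}k\,[W(2\pi k-\theta)+W(2\pi k+\theta)],$$
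$$f_p+\theta g_p=2\pi\Gamma\sum_{k\ge1}(-1)^{k+1}k\int_{-\theta}^\theta(-V')(2\pi k+t)\,dt.$$
All three sums are therefore non-negative. Thus $0\le-g_p\le\min(\theta h_p,f_p/\theta)$, and (a) follows.

(b) Take $0<\theta<\alpha$, so that $\Gamma<0$. We have $h_p>0$ and
$$f_ph_p-g_p^2=4\pi^2\Big[h_p\sum_kk^2w_k-\Big(\sum_kkw_k\Big)^2\Big].$$
It suffices to show that $\sum k^2w_k<0$. This is clear for odd $p$. For even $p\ge4$,
$$\sum_kk^2w_k=\Gamma\sum_{k\ge1}(-1)^{k+1}k^2\int_{-\theta}^\theta(-W')(2\pi k+t)\,dt.$$
By (4.1), $-a^4W'(a)$ is positive and decreasing for $a>\alpha$. So the terms decrease strictly, and the sum has the sign of $\Gamma$. ∎

## 5 The 1D setting

### 5.1 The distribution theorem

Consider $-\kappa_nu''+\beta_nu'+\gamma_nu$ on $(0,1)$ with homogeneous Dirichlet conditions. The coefficients may be complex and may depend on $n$. The normalized collocation matrix is
$$B_n=n^{-2}A_n=-D(\kappa_n)M_n^{(2)}+n^{-1}D(\beta_n)M_n^{(1)}+n^{-2}D(\gamma_n)M_n^{(0)},$$
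where $D(a)=\operatorname{diag}_i a(\tau_i)$. We write $[a](x)=a(\tau_{i_n(x)})$ for the step function formed by the samples of $a$.

**Theorem 5.1.** *Let $p\ge2$, and consider any of the spline families of Section 3. Suppose that:*

*(H1) $[\kappa_n]\to\kappa\ge0$, $[\beta_n]/n\to0$ and $[\gamma_n]/n^2\to0$ in measure;*

*(H2) the functions $\log\big(1+|[\kappa_n]|+|[\beta_n]|/n+|[\gamma_n]|/n^2\big)$ are uniformly integrable;*

*(H3) $|\{\kappa>t\}|=o(t^{-1/2})$, which holds if $\sqrt\kappa\in L^1$.*

*Then $\{B_n\}\sim_\lambda\kappa\otimes f_p$.*

*Proof.* By (P1), $B_n$ is banded and $\rho_n\le C(|[\kappa_n]|+|[\beta_n]|/n+|[\gamma_n]|/n^2)$. By (P2) and (H1), $b_{n,r}\to-\kappa\phi_p''(-r)$ in measure. Together with (H2), this shows that $\{B_n\}$ is admissible with symbol $\kappa\otimes f_p$. The symbol is non-negative by Lemma 4.1, and it is at most $C\kappa$. Theorem 2.4 applies with $s=1/2$. ∎

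### 5.2 Sharpness of the assumptions

In this subsection $p=2$ and $\gamma_n=0$. Then $N=n$ and $\tau_i=(i-\frac12)/n$. The function $\varphi_1(x)$ equals $\phi_2(nx-\frac12)-\phi_2(nx+\frac12)$, the function $\varphi_n$ is its mirror image, and the others are cardinal.

Thus $B_n$ is tridiagonal with rows $(-\ell_i,\ \ell_i+r_i,\ -r_i)$, except that its first and last diagonal entries are $2\ell_1+r_1$ and $\ell_n+2r_n$. Here
$$\ell_i=c_1\kappa_n(\tau_i)+\frac{c_2\beta_n(\tau_i)}{2n},\qquad r_i=c_1\kappa_n(\tau_i)-\frac{c_2\beta_n(\tau_i)}{2n}.\tag{5.1}$$
The constants $c_1,c_2$ are those of (4.2) at phase $\alpha_n$, and they stay in a compact subset of $(0,\infty)$.

**Remark 5.2.** Take polynomial splines and $\kappa_n=1$. For $\beta_n=2n$, the matrix $B_n$ is triangular with diagonal $(4,2,\dots,2)$. So the condition $[\beta_n]/n\to0$ cannot be weakened to boundedness.

Nor can (H2) be weakened to boundedness in $L^1$. Let $n=2j$, let $\beta_n(\tau_j)=2n\,6^n$, and let $\beta_n=0$ elsewhere. Denote by $B_n'$ the matrix for $\beta_n=0$, whose spectrum lies in $[0,4]$.

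The leading minors of $B'_n-z$ of order less than $n$ satisfy $\pi_0=1$, $\pi_1=3-z$ and $\pi_{i+1}=(2-z)\pi_i-\pi_{i-1}$. Hence $\pi_{i}^2-\pi_{i-1}\pi_{i+1}=4-z$. Expansion along row $j$ now gives
$$\det(B_n-z)=\det(B_n'-z)+6^n(4-z).$$
On $|z-2|=3$ the first term is at most $5^n$ in modulus. By Rouché's theorem, $B_n$ has only one eigenvalue in $|z-2|<3$.

The next theorem shows that (H3) is sharp, even for coefficients independent of $n$.

**Theorem 5.3.** *For every family of Section 3 with $p=2$, there are an irrational $x^*\in(0,1)$ and real functions $\kappa,\beta$, continuous on $[0,1]\setminus\{x^*\}$, such that*
$$\tfrac12|x-x^*|^{-2}\le\kappa(x)\le\tfrac32|x-x^*|^{-2},\qquad|\beta(x)|\le3|x-x^*|^{-5/2},$$
*and such that, along a sequence $n_k\to\infty$, (H1) and (H2) hold but $\{B_n\}\not\sim_\lambda\kappa\otimes f_2$.*

In particular, $|\{\kappa>t\}|=O(t^{-1/2})$, and $\kappa\in L^r$ for every $r<1/2$.

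We will make the contributions of the two sides of $x^*$ to the determinant cancel to exponential accuracy. This requires two lemmas on Jacobi matrices.

For a list $\omega=(\omega_1,\dots,\omega_M)$ of positive weights, let $\mathcal J$ be the symmetric tridiagonal matrix, indexed by $0,\dots,M$, with zero diagonal and off-diagonal entries $a_l=\sqrt{\omega_l}$. Put
$$Y_\omega(\zeta)=\big((\zeta-\mathcal J)^{-1}\big)_{00}=\int\frac{d\sigma(t)}{\zeta-t}.$$
It is classical that $\omega\mapsto\sigma$ is a bijection onto the even probability measures with $M+1$ atoms, and that
$$\omega_1\cdots\omega_l=\min\Big\{\int Q^2\,d\sigma:\ Q\text{ monic of degree }l\Big\}.\tag{5.2}$$
Given $n$ and $A\ge1$, we call $\omega$ *$A$-regular* if $M\ge n/A$ and
$$\frac n{Al}\le a_l\le\frac{An}l\quad(l\le M),\qquad\sum_{k\le l<2k}\Big|\log\frac{a_{l+1}}{a_l}\Big|\le A\quad(2k\le M).$$

**Lemma 5.4.** *There is an integer $C_0=C_0(A)\ge2$ with the following property. For large $n$, every $A$-regular $\omega$ and every interval $I\subset(0,\pi)$ of length $C_0/n$ satisfy $\sigma(\cot I)\ge n^{-C_0}$.*

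*Proof.* The constants $c,C_1,C_2,\dots$ depend only on $A$, and $C_0$ is chosen last. Let $t_0$ be the cotangent of the midpoint of $I$, and put
$$T=\sqrt{1+t_0^2}\le\frac{\pi n}{C_0},\qquad k=\Big\lfloor\frac n{4AT}\Big\rfloor.$$
For large $C_0$ we have $k\ge8$. Also $4k\le M$, and $a_l\ge2T$ for $l\le2k$.

The orthonormal polynomials of $\sigma$ satisfy $a_{l+1}P_{l+1}+a_lP_{l-1}=tP_l$. We estimate them by Turán determinants, as in [8]. For real $|t|\le2T$ and $1\le l\le2k$, the quantity
$$E_l=P_l^2+P_{l-1}^2-\frac t{a_l}P_lP_{l-1}$$
lies between $\frac12$ and $\frac32$ times $P_l^2+P_{l-1}^2$. The recurrence gives $E_1=1$ and
$$E_{l+1}-P_l^2=(a_l/a_{l+1})^2(E_l-P_l^2).$$
For $l<2k$ we have $0\le P_l^2\le2\min(E_l,E_{l+1})$, and it follows that
$$|\log(E_{l+1}/E_l)|\le2|\log(a_{l+1}/a_l)|.$$
Consequently $\sum_{l\le2k}P_l(t)^2\le n^{C_1}$, and $e^{-2A}\le E_l/E_k\le e^{2A}$ for $k\le l\le2k$.

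Put $\chi_l=\max(0,\min(l-k,2k-l))$ and $y_l=\chi_lP_l(t_0)$. With the polynomials evaluated at $t_0$,
$$((\mathcal J-t_0)y)_l=a_{l+1}(\chi_{l+1}-\chi_l)P_{l+1}+a_l(\chi_{l-1}-\chi_l)P_{l-1}.$$
So $\|(\mathcal J-t_0)y\|^2\le C_2(n/k)^2kE_k(t_0)$, while $\|y\|^2\ge ck^3E_k(t_0)$. Hence
$$\|(\mathcal J-t_0)y\|\le\delta\|y\|,\qquad\delta=C_3T^2/n.$$

The polynomial $F=\sum_ly_lP_l$ therefore satisfies $\int F^2d\sigma=\|y\|^2$ and $\int(t-t_0)^2F^2d\sigma\le\delta^2\|y\|^2$. By Chebyshev's inequality, the interval $I'=[t_0-2\delta,t_0+2\delta]$ carries at least three quarters of $\int F^2d\sigma$.

For large $C_0$ we have $2\delta\le T/2$. Then $F^2\le n^{C_1}\|y\|^2$ on $I'$, so $\sigma(I')\ge\frac34n^{-C_1}$. Moreover $1+t^2\ge T^2/4$ on $I'$, so there $|\operatorname{arccot}t-\operatorname{arccot}t_0|\le8C_3/n$. Thus $I'\subset\cot I$ for large $C_0$. ∎

Let $\Sigma=\{\zeta:|\zeta^2+1|=\frac12,\ \operatorname{Im}\zeta>0\}$. On $\Sigma$ we have $\operatorname{Im}\zeta\ge\frac12$ and $|\zeta|\le2$.

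**Lemma 5.5.** *Let $C=5C_0$, let $n$ be large in terms of $A$, and let $\omega$ be $A$-regular. Given $\Theta\ge n^2$, put $L=n^C\Theta$. There is a list $\tilde\omega$ of the same length with $|\tilde\omega_l/\omega_l-1|\le3n^{-4}$ and*
$$|\zeta+LY_\omega(\zeta)-(L+\Theta)Y_{\tilde\omega}(\zeta)|\le L\,2^{-n/C}\qquad(\zeta\in\Sigma).$$

*Proof.* Let $m=\lfloor n/(4C_0)\rfloor\ge n/C$. Let $\mathcal R$ be the space of functions $R(t)=Q(t)/(t^2+1)^m$, with $Q$ a real polynomial of degree at most $2m$. Then $R(\cot\vartheta)$ is a $\pi$-periodic trigonometric polynomial of degree at most $2m$.

By Bernstein's inequality, $|R(\cot\vartheta)|\ge\frac12\|R\|_\infty$ on a subinterval of $(0,\pi)$ of length $1/(4m)\ge C_0/n$. Lemma 5.4 gives
$$\|R\|_\infty\le2n^{C_0}\int|R|\,d\sigma.$$

Expand $R=R_0+R_1/t+R_2/t^2+\cdots$ at infinity, and define $\mathcal L(R)=\Theta R_0-R_2$. The number $2R_2$ is the second derivative of $R(\cot\vartheta)$ at $\vartheta=0$. Bernstein's inequality thus gives $|R_2|\le2m^2\|R\|_\infty$, and so
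$$|\mathcal L(R)|\le4n^{C_0}\Theta\int|R|\,d\sigma.$$
By the Hahn–Banach theorem, there is a real function $\psi$ with $|\psi|\le4n^{C_0}\Theta\le n^{-4}L$ such that $\int R\psi\,d\sigma=\mathcal L(R)$ on $\mathcal R$. Since $\mathcal L$ and $\sigma$ are invariant under $t\mapsto-t$, we may take $\psi$ even. The choice $R=1$ gives $\int\psi\,d\sigma=\Theta$.

Let $\tilde\omega$ correspond to the even probability measure $(L+\psi)\sigma/(L+\Theta)$. By (5.2), the ratio $\tilde\omega_l/\omega_l$ and its reciprocal are at most $(1+n^{-4})/(1-n^{-4})$.

The function
$$R_\zeta(t)=\frac1{\zeta-t}\Big[1-\Big(\frac{\zeta^2+1}{t^2+1}\Big)^m\Big]$$
lies in $\mathcal R+\mathrm i\mathcal R$, and $\mathcal L(R_\zeta)=\zeta$. Therefore
$$\zeta+LY_\omega-(L+\Theta)Y_{\tilde\omega}=\zeta-\int\frac{\psi\,d\sigma}{\zeta-t}=-\int\Big(\frac{\zeta^2+1}{t^2+1}\Big)^m\frac{\psi\,d\sigma}{\zeta-t}.$$
On $\Sigma$, the modulus of the last integral is at most $2^{1-m}n^{-4}L$. ∎

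*Proof of Theorem 5.3.*

**Step 1: a factorization.** Let $Z$ be the tridiagonal matrix of order $2n+1$ with zero diagonal, unit subdiagonal, and superdiagonal
$$(2\ell_1,r_1,\ell_2,r_2,\dots,\ell_n,2r_n).$$
The restriction of $Z^2$ to the even indices is tridiagonal. It has the same diagonal as $B_n$, and the same products of opposite off-diagonal entries. Hence $\det(\zeta-Z)=\zeta\det(\zeta^2-B_n)$.

Fix an interior index $i_0$, and suppose that the lists
$$\omega^-=(r_{i_0-1},\ell_{i_0-1},\dots,r_1,2\ell_1),\qquad\omega^+=(\ell_{i_0+1},r_{i_0+1},\dots,\ell_n,2r_n)$$
are positive. Let $B_n^0$ be $B_n$ with row $i_0$ replaced by zero. Taking the Schur complement at the index $2i_0$ of $Z$ gives
$$\det(\zeta^2-B_n)=\det(\zeta^2-B_n^0)\;\frac{\zeta-\ell_{i_0}Y_{\omega^-}(\zeta)-r_{i_0}Y_{\omega^+}(\zeta)}\zeta.\tag{5.3}$$

**Step 2: the form of the coefficients.** The constant $A$ in Step 3 depends only on the bounds for $c_1$ and $c_2$. Let $C$ be the corresponding constant of Lemma 5.5, let $q=2C+6$, and let $n_1$ be a sufficiently large power of $2$. Define
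$$n_{k+1}=n_k^q,\qquad x_k=\frac12+\sum_{j\le k}\frac1{2n_j},\qquad x^*=\lim_kx_k,\qquad s_k=x^*-x_k.$$
Then $1/(2n_{k+1})\le s_k\le1/n_{k+1}$. The point $x_k$ is a collocation point for $n=n_k$. The number $x^*$ is irrational, since its binary expansion is not eventually periodic.

With $y=x-x^*$, we take
$$\kappa(x)=y^{-2}\big(1+v(|y|)\big),\qquad\beta(x)=y^{-2}\operatorname{sign}(y)\,w(|y|).\tag{5.4}$$
We start from $v=w=0$ and add hat functions in stages. Before stage $k$, the following will hold:
$$v=w=0\text{ on }[0,s_k],\quad\operatorname{Var}v\le\sum_{j<k}\frac2{n_j}\le\frac12,\quad\operatorname{Var}w\le n_k^{1/2},\quad\operatorname{Lip}v,\ \operatorname{Lip}w\le n_k^2.\tag{5.5}$$

**Step 3: stage $k$.** Write $n=n_k$, $s=s_k$ and $x_k=\tau_{i_0}$. For $i\ne i_0$, define provisional values of $\ell_i,r_i$ by (5.1), with the current coefficients evaluated at $\tau_i+s=x^*+(i-i_0)/n$.

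By the symmetry of (5.4), in both provisional lists $\omega^\pm$ the entries $2j-1$ and $2j$ are
$$\frac{n^2}{j^2}\Big[c_1\big(1+v(j/n)\big)+\frac{c_2w(j/n)}{2n}\Big]\quad\text{and}\quad\frac{n^2}{j^2}\Big[c_1\big(1+v(j/n)\big)-\frac{c_2w(j/n)}{2n}\Big],$$
except that the last entry of each list is doubled. Both lists have more than $n/2+2$ entries. By (5.5), they are positive and $A$-regular.

Apply Lemma 5.5 to $\omega^+$ with $\Theta=2c_1s^{-2}$. As final data for $B_n$ we prescribe the lists $\omega^-$ and $\tilde\omega^+$, together with
$$\ell_{i_0}=-L,\qquad r_{i_0}=L+\Theta.$$
Through (5.1) and (5.4), these data prescribe the values of $v$ and $w$ at the points $|\tau_i-x^*|$.

For $i\ne i_0$, this point differs from $|i-i_0|/n$ by $s\le n^{-6}$, and the weights were changed by factors $1+O(n^{-4})$. By (5.5), the prescribed values of $v$ and $w$ differ from the current ones by $O(n^{-3})$, hence by at most $n^{-2}$. For $i=i_0$, the prescribed values are
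$$v(s)=0,\qquad w(s)=2c_1n(2n^C+1)/c_2\le n^{C+2}.$$

We make these corrections with hat functions of half-width $s/2$. As $\xi$ runs through the multiples of $1/(2n)$, the numbers $|\xi-x^*|$ are at least $2s$ apart. The collocation points of this stage are odd multiples of $1/(2n)$, and those of earlier stages are even multiples. So the new hats have disjoint supports, and they do not change the samples of earlier stages.

The variation of $v$ grows by at most $2/n$, and that of $w$ by at most $2/n+2n^{C+2}$. The new slopes are at most $4n^{C+2+q}$. By the choice of $q$, (5.5) holds for $k+1$.

**Step 4: the limit coefficients.** The small hats form a uniformly convergent series, whose sum is at most $\frac12$ in modulus. The large hat of stage $k$ is supported in $[s_k/2,3s_k/2]$ and has height at most $s_k^{-1/2}$. Hence the final functions $v,w$ are continuous on $(0,1]$, with $|v|\le\frac12$ and $|w(t)|\le3t^{-1/2}$. This gives the stated bounds and (H1).

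For $n=n_k$ we have $|\tau_i-x^*|\ge|i-i_0|/(2n)$ and $|\tau_{i_0}-x^*|\ge n^{-q}/2$. So the functions in (H2) are bounded in $L^2$, and (H2) holds. As in the proof of Theorem 5.1, both $\{B_n\}$ and $\{B_n^0\}$ are admissible along $n_k$, with symbol $\kappa\otimes f_2\ge0$.

**Step 5: cancellation.** We compare the two provisional lists by the usual Weyl disk argument. Let $\zeta\in\Sigma$, and let $Y_l^\pm$ be the function $Y$ for $\omega^\pm$ with its first $l$ entries deleted. For $l\le n/2$ the two lists share the weight $\omega_{l+1}$, and
$$Y_l^\pm=\frac1{\zeta-\omega_{l+1}Y^\pm_{l+1}},\qquad|Y_l^\pm|\le2,\qquad|\operatorname{Im}Y_l^\pm|=|Y_l^\pm|^2\big(\operatorname{Im}\zeta+\omega_{l+1}|\operatorname{Im}Y_{l+1}^\pm|\big).$$
It follows that $\Delta_l=|Y_l^+-Y_l^-|\,|\operatorname{Im}Y_l^+\operatorname{Im}Y_l^-|^{-1/2}$ satisfies
$$\Delta_l\le\Big(1+\frac1{4\omega_{l+1}}\Big)^{-1}\Delta_{l+1}.$$
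The weights with $l\ge n/4$ are bounded, and therefore so is $\Delta_{n/2}$. Hence $|Y_{\omega^+}-Y_{\omega^-}|\le2\Delta_0=O(e^{-cn})$ for some $c>0$.

The numerator in (5.3) equals
$$\big[\zeta+LY_{\omega^+}-(L+\Theta)Y_{\tilde\omega^+}\big]+L\big(Y_{\omega^-}-Y_{\omega^+}\big),$$
and $L$ is bounded by a fixed power of $n$. By Lemma 5.5, there is $c'>0$ such that, for large $k$,
$$|\det(z-B_n)|\le e^{-c'n}|\det(z-B_n^0)|\qquad\text{on }|z+1|=\tfrac12.$$
Take logarithms, average over this circle, and apply Lemma 2.3(ii) to $\{B_n^0\}$. We obtain
$$\limsup_k\int\log\max\big(\tfrac12,|\lambda+1|\big)\,d\mu_{n_k}\le U^\mu(-1)-c'.$$
If $\mu_{n_k}$ converged to $\mu$, these integrals would tend to $U^\mu(-1)$ by Lemma 2.3(i). Hence it does not. ∎

## 6 The multivariate setting

In direction $k=1,\dots,d$ we choose any family of Section 3, with degree $p_k\ge2$ and $\nu_kn$ cells, where $\nu_k>0$ is fixed. We call the direction *strictly trigonometric* if its family is trigonometric with positive limit phase. We write $h_{(k)},g_{(k)},f_{(k)}$ for its symbols, evaluated at $\theta_k$.

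On $(0,1)^d$ consider the operator
$$-\sum_{k,l}(\hat K_n)_{kl}\,\partial_k\partial_l+\hat\beta_n\cdot\nabla+\hat\gamma_n.$$
Let $A_n$ be its collocation matrix for the tensor-product basis and the tensor-product Greville points, and let $B_n=n^{-2}A_n$. The step functions $[\,\cdot\,]$ are defined as before. The symbol of [5, 10] is
$$\mathfrak f(x,\theta)=\sum_{k,l}\nu_k\nu_l\hat K_{kl}(x)H_{kl}(\theta),$$
where
$$H_{kk}=f_{(k)}\prod_{j\ne k}h_{(j)},\qquad H_{kl}=g_{(k)}g_{(l)}\prod_{j\ne k,l}h_{(j)}\quad(k\ne l).$$

**Theorem 6.1.** *Let $\hat K$ be measurable, real and symmetric. Suppose that:*

*(H1) $[\hat K_n]\to\hat K$, $[\hat\beta_n]/n\to0$ and $[\hat\gamma_n]/n^2\to0$ in measure;*

*(H2) the functions $\log\big(1+\|[\hat K_n]\|+|[\hat\beta_n]|/n+|[\hat\gamma_n]|/n^2\big)$ are uniformly integrable;*

*(H3) either $\mathfrak f\ge0$ and $|\{\|\hat K\|>t\}|=o(t^{-1/2})$, or $|\{\|\hat K\|>t\}|=o(t^{-1})$.*

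*Then $\{B_n\}\sim_\lambda\mathfrak f$.*

*Proof.* The matrix $B_n$ is a finite sum of terms. Up to factors $\nu_k$, each term is a Kronecker product of matrices $M^{(s)}$, multiplied on the left by the diagonal matrix of the samples of an entry of $-\hat K_n$, $\hat\beta_n/n$ or $\hat\gamma_n/n^2$. By (P1) and (H2), $B_n$ is banded and the functions $\log(1+\rho_n)$ are uniformly integrable.

By (P2), the central rows of $M^{(0)},M^{(1)},M^{(2)}$ in direction $k$ have limit symbols $h_{(k)}$, $-\mathrm ig_{(k)}$, $-f_{(k)}$. All but $o(N)$ rows are central in every direction. Together with (H1), this shows that $\{B_n\}$ is admissible with symbol $\mathfrak f$. Since $|\mathfrak f|\le C\|\hat K\|$, Theorem 2.4 applies. ∎

**Theorem 6.2.** *(a) Let $\hat K$ be positive semidefinite. If no direction is strictly trigonometric, or if $\hat K$ is diagonal, then $\mathfrak f\ge0$.*

*(b) If at least two directions are strictly trigonometric, there is a constant positive definite $\hat K$ for which $\mathfrak f<0$ on a non-empty open set. For this $\hat K$, with no lower order terms, the proportion of eigenvalues of $B_n$ with negative real part has positive lower limit.*

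*Proof.* (a) For diagonal $\hat K$, use Lemma 4.1. In the other case, Lemmas 4.1 and 4.2(a) give vectors $a_k,b_k\in\mathbb R^2$ with
$$|a_k|^2=h_{(k)},\qquad|b_k|^2=f_{(k)},\qquad a_k\cdot b_k=g_{(k)}.$$
Then $H$ is the Gram matrix of the $d$ tensors $a_1\otimes\dots\otimes b_k\otimes\dots\otimes a_d$. So $\mathfrak f$ is the trace of a product of two positive semidefinite matrices.

(b) Let the two directions be $1$ and $2$. For small $\theta_1,\theta_2>0$, Lemmas 4.1 and 4.2(b) give
$$H_{11}H_{22}-H_{12}^2=\big(f_{(1)}h_{(1)}f_{(2)}h_{(2)}-g_{(1)}^2g_{(2)}^2\big)\prod_{j>2}h_{(j)}^2<0.$$
Choose a real vector $e$ with $e^THe<0$ at such a point. Take $\hat K_{kl}=e_ke_l/(\nu_k\nu_l)+\varepsilon\delta_{kl}$, with $\varepsilon>0$ small. The assertion on the eigenvalues follows from Theorem 6.1. ∎

### 6.1 Use of a geometry map

Let $\delta(x)$ be the distance from $x$ to the boundary of the cube.

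**Lemma 6.3.** *Let $\hat K,\hat\beta,\hat\gamma$ be independent of $n$, with $\hat K$ real symmetric and continuous a.e. Suppose that*
$$\|\hat K\|+|\hat\beta|+|\hat\gamma|\le\exp(C\delta^{-a})\qquad\text{for some }0<a<1.$$
*Then (H1) and (H2) of Theorem 6.1 hold.*

*Proof.* We have $\tau_{i_n(x)}\to x$, and the coefficients are locally bounded. This gives (H1).

In one variable, $\tau_i\ge t_{i+p+1}/p=\min(i,n)/(np)\ge x/p$ for $i=i_n(x)$. By symmetry, $1-\tau_i\ge(1-x)/p$. So the functions in (H2) are dominated by a multiple of $\delta^{-a}$, which is integrable. ∎

Let $\mathbf G\in C^2([0,1]^d)$ map the open cube diffeomorphically onto $\Omega$, with Jacobian matrix $J$. The operator $-\sum K_{kl}\partial_k\partial_l+\beta\cdot\nabla+\gamma$ on $\Omega$ pulls back to the operator with
$$\hat K=J^{-1}K(\mathbf G)J^{-T},\qquad\hat\beta=J^{-1}\Big(\beta(\mathbf G)+\sum_{k,l}\hat K_{kl}\,\partial_k\partial_l\mathbf G\Big),\qquad\hat\gamma=\gamma(\mathbf G).$$

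**Corollary 6.4.** *Let $K,\beta,\gamma$ be continuous on $\overline\Omega$, with $K$ real symmetric and positive semidefinite. Suppose that $|\det J|\ge c\,\delta^m$ for some $c,m>0$. Then $\{B_n\}\sim_\lambda\mathfrak f$ in each of the following cases:*

- *$\|J^{-1}\|\in L^1$, and either $d=1$ or no direction is strictly trigonometric;*
- *$\|J^{-1}\|\in L^2$.*

*Proof.* The pulled-back coefficients are continuous in the open cube and bounded by a power of $1/\delta$. Also $\|\hat K\|\le C\|J^{-1}\|^2$. Apply Lemma 6.3, Theorem 6.2(a) and Theorem 6.1. ∎

**Remark 6.5.** The map $\mathbf G(s,t)=\big(s\sqrt{1-t^2/2},\ t\sqrt{1-s^2/2}\big)$ takes $[-1,1]^2$ onto the unit disk, and
$$\det J=\frac{1-(s^2+t^2)/2}{\sqrt{(1-s^2/2)(1-t^2/2)}}$$
is comparable to the distance from the corners. So $\|J^{-1}\|\in L^1$. After rescaling the square, Corollary 6.4 applies whenever no direction is strictly trigonometric. For the Laplacian, the matrix $\hat K$ is not integrable in this example.

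## 7 Conclusions

Under (H1) and (H2), a non-negative symbol describes the eigenvalues of GB-spline collocation matrices whenever $|\{\|\hat K\|>t\}|=o(t^{-1/2})$. At $O(t^{-1/2})$ it can fail to do so, even for a fixed operator with a single singular point.

Some questions remain. Our counterexample is univariate and quadratic, and its singular point is interior. It does not decide whether stronger singularities are harmless when they lie on the boundary or come from an analytic geometry map. In particular, polar parametrizations have $|\{\|\hat K\|>t\}|\asymp t^{-1/2}$ and are not covered. We also do not know whether the condition $o(t^{-1})$ is optimal for the sign-changing symbols of Theorem 6.2(b).

## References

1. A. D. Baranov, D. V. Yakubovich, One-dimensional perturbations of unbounded selfadjoint operators with empty spectrum, arXiv:1304.5800.
2. G. Barbarino, Conjectures on perturbations of Hermitian sequences, arXiv:1808.05555.
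3. G. Barbarino, S. Serra-Capizzano, Non-Hermitian perturbations of Hermitian matrix-sequences and applications to the spectral analysis of the numerical approximation of partial differential equations, *Numer. Linear Algebra Appl.* 27 (2020), e2286.
4. M. L. Cardinali, C. Garoni, C. Manni, H. Speleers, Isogeometric discretizations with generalized B-splines: symbol-based spectral analysis, *Appl. Numer. Math.* 166 (2021), 288–312.
5. M. Donatelli, C. Garoni, C. Manni, S. Serra-Capizzano, H. Speleers, Spectral analysis and spectral symbol of matrices in isogeometric collocation methods, *Math. Comp.* 85 (2016), 1639–1680.
6. C. Garoni, Spectral distribution of PDE discretization matrices from isogeometric analysis: the case of $L^1$ coefficients and non-regular geometry, *J. Spectr. Theory* 8 (2018), 297–313.
7. L. Golinskii, S. Serra-Capizzano, The asymptotic properties of the spectrum of nonsymmetrically perturbed Jacobi matrix sequences, *J. Approx. Theory* 144 (2007), 84–102.
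8. A. Máté, P. Nevai, Orthogonal polynomials and absolutely continuous measures, in *Approximation Theory IV*, Academic Press, 1983, 611–617.
9. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
10. F. Roman, Spectral analysis of matrices in collocation methods based on generalized B-splines with high smoothness, arXiv:1711.10917.
11. B. Shapiro, The enigma of locally Toeplitz matrices. I. Discrete Schrödinger operators with complex potential, arXiv:2611.09301.
12. P. Tilli, Some results on complex Toeplitz eigenvalues, *J. Math. Anal. Appl.* 239 (1999), 390–401.
13. E. E. Tyrtyshnikov, A unifying approach to some old and new theorems on distribution and clustering, *Linear Algebra Appl.* 232 (1996), 1–43.
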